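# How Many Density Estimation Procedures Can Cross Validation Compare?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For density estimates that lie within a constant factor of one another, we find the exact exponential rate at which their number may grow if the best one is to be identified from held-out data. When the best estimator converges faster than its rivals, choosing the largest held-out likelihood does not attain this rate. Neither does any other criterion that scores the estimates one at a time. We construct a rule that attains it and saves up to half of the evaluation data. The results sharpen those of Lian (2007).

*Keywords:* Density estimation; Cross validation; Hellinger distance; Selection consistency; Sharp threshold

## 1 Introduction

To compare estimation procedures by cross validation, one fits them on $n_1$ observations and evaluates the fits on the remaining $n_2$. The evaluation size needed to find the best procedure depends on the competitors. Shao (1993) showed that in linear regression the evaluation part must dominate. Yang (2007) showed that it can be much smaller when one of the procedures converges at a nonparametric rate. Lei (2025) reviews later developments.

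Lian (2007) treated density estimation and let the number $m$ of procedures grow. Let $r$ be the Hellinger loss of the best estimate and $v$ that of the runner-up. Under a margin between $r$ and $v$ and a comparison between Kullback–Leibler and Hellinger losses, he proved that the largest held-out likelihood identifies the best estimate if $\log m=o(n_2v^2)$. His proof rests on an inequality of Wong and Shen (1995). When $r/v\to0$, it allows $\log m\le\beta n_2v^2$ for any $\beta<1/2$.

The robust tests of Birgé (2006), Baraud (2011) and Baraud and Birgé (2018) remove the Kullback–Leibler assumption at the price of worse constants. Compton et al. (2026) give recent rate-optimal results for finite families of densities. Bousquet et al. (2019), for total variation, and Modak et al. (2025), for Hellinger distance, study the margin between $r$ and $v$ that is needed however large the sample is. To our knowledge, the best possible $\beta$ has not been determined.

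We ask how many procedures a given evaluation sample can handle, and whether the likelihood is the best way to use it. Suppose that the estimates are within a factor $B$ of one another and that $r^2/v^2$ is asymptotically at most $\lambda<B^{-1/2}$. Theorem 1 gives the exact threshold $C(B,\lambda)$ for $\log m/(n_2v^2)$, with no further assumption on the true density. Theorem 2 gives the limits of ordinary cross validation. Two cases have closed forms.

| Case | Threshold of the likelihood | Best possible threshold |
|---|---|---|
| $\lambda=0$, any $B>1$ | $1/2$ | $\dfrac{B-1-\log B}{2(\sqrt B-1)^2}\in(1/2,1)$ |
| $B\downarrow1$, any $\lambda<1$ | at most $(1-\lambda)^2/2$ | $1-\sqrt{1-(1-\lambda)^2}$ |

The case $\lambda=0$ is Lian's notion of an asymptotically better procedure. If the estimators are also uniformly consistent, the optimal rule handles essentially the square of the number of procedures that the likelihood can. The likelihood is weakest when the best estimate is surrounded by rivals with independent errors, each of which has its own chance of winning by luck. The optimal rule compensates by using the positions of the estimates relative to one another.

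Several ingredients come from elsewhere. The factor two resembles the gap between the cutoff rate and the capacity of a very noisy channel (Gallager, 1968). There the code can be chosen, whereas here the candidates are arbitrary. Our weight update has the form of Prod or Soft-Bayes (Cesa-Bianchi et al., 2007; Orseau et al., 2017), applied to square roots of densities and preceded by a tilting step. Telescoping and averaging over time go back to Barron (1987) and Yang (2000). The final comparisons use the test of Baraud and Birgé (2018). The lower bound combines a strong converse (Wolfowitz, 1957) with undetectable perturbations like those of Bousquet et al. (2019) and Modak et al. (2025).

## 2 Consistency results

Let $X_1,\dots,X_n$ be i.i.d. with density $p_0$. The first $n_1$ observations, denoted $X^1$, are given to $m\ge2$ procedures, which return densities $f_i=\hat p_i^{(n_1)}$. Write $X^2=(Z_1,\dots,Z_{n_2})$ for the remaining observations. As in Lian (2007), we condition on $X^1$, so the $f_i$ are fixed. A *selection rule* picks an index, possibly at random, using the functions $f_1,\dots,f_m$ and the data $X^2$.

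Put $s_0=\sqrt{p_0}$ and $s_i=\sqrt{f_i}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2$ of the dominating measure. The losses are $v_i=d_H(p_0,f_i)=\|s_0-s_i\|$. The smallest is $r$ and the second smallest is $v$. All these objects, including $p_0$ and the sample space, may change with $n$, so consistency along every sequence of problems means uniform consistency.

For $1<B<\infty$, let $\omega=B^{-1/2}$, $\delta=1-\omega$ and $\phi(q)=q\log q-q+1$. On the convex set $D=\{(q,z):z\ge0,\ q\ge z^2\}$, define the affine functions
$$U=q-2\omega z+\omega^2,\qquad V=q-2z+1+\delta^2=U+2\delta(1-z).$$
For $0\le\lambda<\omega$, set
$$C(B,\lambda)=\min\left\{\frac{\phi(q)}{V(q,z)}:\ (q,z)\in D,\ U(q,z)\le\lambda V(q,z)\right\}.\tag{1}$$
We have $V\ge\delta^2$ on $D$, and $U$ vanishes on $D$ only at $(\omega^2,\omega)$. Since $U-\omega V=\delta(q-1+\delta^2)$, every feasible point has $q<1-\delta^2$. The feasible sets are therefore nonempty, compact and nested. Hence $C(B,\lambda)$ is positive and right-continuous in $\lambda$.

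**Theorem 1.** *Let $1<B<\infty$, $0\le\lambda<B^{-1/2}$ and $\beta\ge0$. Call a sequence of problems admissible if the following conditions hold:*

*(C1) $0<f_i\le Bf_j$ everywhere, for all $i,j$ and all large $n$;*

*(C2) $n_2v^2\to\infty$ and $\limsup\,\log m/(n_2v^2)\le\beta$;*

*(C3) $\limsup\, r^2/v^2\le\lambda$.*

*(a) If $\beta<C(B,\lambda)$, there is a rule that selects the best estimate with probability tending to $1$ along every admissible sequence.*

*(b) If $\beta>C(B,\lambda)$, then for every rule there is an admissible sequence along which this probability tends to $0$. One can take $v\sim\bar v_n$ for any prescribed $n_2$ and $\bar v_n\to0$ with $n_2\bar v_n^2\to\infty$.*

**Remark 1.** Condition (C1) involves only the fitted densities. The restriction $\lambda<B^{-1/2}$ plays the role of Lian's margin condition. If the conditions hold in probability with respect to $X^1$, then (a) holds unconditionally, by passing to almost surely convergent subsequences.

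*Proof of (a).* By right-continuity, we may increase $\lambda$ slightly and assume that $0<\lambda<\omega$, that $r^2\le\lambda v^2$, and that $\beta<C:=C(B,\lambda)$. In the analysis we give the best estimate the index $1$.

*Step 1: the constants.* Let $(\theta,z_*)$ attain the minimum in (1). The convex function $\phi(q)-CV$ has minimum $0$ on $D\cap\{U-\lambda V\le0\}$, and the constraint is strict at $(\omega^2,\omega)$. By Lagrange duality there is $b\ge0$ such that, with $a=C+b\lambda$,
$$\phi(q)-aV+bU\ge0\quad\text{on }D,\tag{2}$$
with equality at $(\theta,z_*)$.

We know that $\theta<1$. Also $\theta>0$: otherwise $z_*=0$, and (2) would fail at $(q,0)$ for small $q$, because $\phi'(0+)=-\infty$. The first-order condition at the minimizer lets us replace $\phi$ in (2) by its tangent at $\theta$:
$$q\log\theta+1-\theta-aV+bU\ge0\quad\text{on }D.\tag{3}$$
Set
$$k=(1-\theta)/\delta,\qquad c=2a-k,\qquad \ell=b-a.$$

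*Step 2: a pointwise inequality.* We claim that, for all $p\ge0$ and $y\ge-\delta$,
$$F(p,y):=p^2\log(1+ky)-ky-2a(p-1)y+\ell(p-1-y)^2\ge0.\tag{4}$$

For $y=-\delta$, this is (3) at $(q,z)=(p^2,p)$. Letting $p\to\infty$ there gives $\ell\ge\log(1/\theta)>0$, which settles the case $y=0$.

Next take $p=0$ and $-\delta\le y<0$, so that $F(0,y)=cy+\ell(1+y)^2$. If $c\le0$, this is nonnegative. If $c>0$, it increases in $y$, so it is at least $F(0,-\delta)\ge0$.

For the general case, fix a real $\xi$. For $y\ge-\delta$, $y\ne0$,
$$\frac{F(1+\xi y,y)}{y^2}=\int_0^k\frac{2\xi+\xi^2y-\sigma}{1+\sigma y}\,d\sigma-2a\xi+\ell(\xi-1)^2.$$
The derivative of the integrand with respect to $y$ is $(\xi-\sigma)^2/(1+\sigma y)^2$. Thus the right side is nondecreasing on $[-\delta,\infty)$.

Given $(p,y)$ with $y\neq0$, take $\xi=(p-1)/y$. If $\xi\delta\le1$, compare with the point $(1-\xi\delta,-\delta)$. If $\xi\delta>1$, compare with $(0,-1/\xi)$, noting that $p\ge0$ implies $y\ge-1/\xi$. We have shown that $F\ge0$ at both kinds of point, so (4) follows.

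*Step 3: the rule.* Choose $\epsilon\in(0,1)$ with $C-\beta/(1-\epsilon)>a\epsilon$, and let $T=\lceil(1-\epsilon)n_2\rceil$. Start with weights $w_{1,i}=1/m$. For $t=1,\dots,T$, let $u_t$ be a probability vector, chosen measurably, that minimizes
$$\sum_iu_i\log\frac{u_i}{w_{t,i}}-\frac c2\Big\|\sum_iu_is_i\Big\|^2.\tag{5}$$
Then set
$$g_t=\sum_iu_{t,i}s_i,\qquad w_{t+1,i}=u_{t,i}\left\{1+k\left(\frac{s_i(Z_t)}{g_t(Z_t)}-1\right)\right\}.\tag{6}$$
The new weights sum to one. They are positive, because $s_i/g_t\ge\omega$ makes the factor in braces at least $\theta$.

Let $\bar u=T^{-1}\sum_{t\le T}u_t$, and call $i$ a *finalist* if $\bar u_i\ge\epsilon$. There are at most $1/\epsilon$ finalists. Put
$$\psi_{ij}=\frac{s_i-s_j}{s_i+s_j}.$$
Select the finalist $i$ for which $\sum_{t>T}\psi_{ij}(Z_t)>0$ for every other finalist $j$. If there is none, select arbitrarily.

*Step 4: the best estimate is a finalist.* The minimizer of (5) has positive coordinates, since the derivative of $u\log u$ at $0$ is $-\infty$. Therefore $\log(u_{t,i}/w_{t,i})-c\langle s_i,g_t\rangle$ does not depend on $i$. Averaging it with the weights $u_t$, and using the nonnegativity of relative entropy, gives
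$$\log\frac{u_{t,1}}{w_{t,1}}\ge c\,\langle s_1-g_t,g_t\rangle.\tag{7}$$

Let $E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$, and put
$$R_t=\sum_iu_{t,i}v_i^2,\qquad y_t=s_1/g_t-1,\qquad Y_t=\log\{1+ky_t(Z_t)\}.$$
Apply (4) with $p=s_0/g_t$ and $y=y_t$, multiply by $g_t^2$, and integrate. This yields
$$E_tY_t+c\,\langle s_1-g_t,g_t\rangle\ge2a\langle s_0,s_1-g_t\rangle-\ell r^2=aR_t-br^2,$$
where we used $2\langle s_0,s_1-g_t\rangle=R_t-r^2$. Combine this with (6) and (7) and sum over $t$. With $M=\sum_{t\le T}(Y_t-E_tY_t)$, we obtain
$$\log m\ge\log\frac{w_{T+1,1}}{w_{1,1}}\ge a\sum_{t\le T}R_t-bTr^2+M.\tag{8}$$
Taking expectations shows that $\sum_tER_t=O(n_2v^2)$.

To bound $M$, note that $|Y_t|\le(k/\theta)|y_t(Z_t)|$ and $|y_t|\le\sqrt B-1$. Also $\|s_0-g_t\|^2\le R_t$ by convexity, and $r^2\le R_t$. Hence
$$\|s_0y_t\|\le\|(s_0-g_t)y_t\|+\|s_1-g_t\|\le(\sqrt B+1)\sqrt{R_t}.$$
It follows that $EM^2\le\sum_tEY_t^2=O(n_2v^2)$, so $M=o_P(n_2v^2)$.

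Now use $R_t\ge(1-u_{t,1})v^2$ in (8) and divide by $Tv^2$:
$$a\bar u_1\ge a-b\lambda-\frac{\beta}{1-\epsilon}-o_P(1)=C-\frac{\beta}{1-\epsilon}-o_P(1).$$
By the choice of $\epsilon$, index $1$ is a finalist with probability tending to $1$.

*Step 5: the final comparisons.* For $j\ne1$, let $h=(s_1+s_j)/2$. We have $s_0^2=(s_0-h)^2+2s_0h-h^2$ and $\int h^2\psi_{1j}=\frac14\int(f_1-f_j)=0$. Therefore
$$\int p_0\psi_{1j}=\frac{v_j^2-r^2}{2}+\int(s_0-h)^2\psi_{1j}.$$
Since $|\psi_{1j}|\le(1-\omega)/(1+\omega)$ and $\|s_0-h\|^2\le(r^2+v_j^2)/2$,
$$\int p_0\psi_{1j}\ge\frac{\omega v_j^2-r^2}{1+\omega}\ge\frac{\omega-\lambda}{2}\,v_j^2.$$
Moreover, $\|s_0\psi_{1j}\|\le\|s_0-h\|+\frac12\|s_1-s_j\|\le2v_j$.

The finalists depend only on $Z_1,\dots,Z_T$. By Chebyshev's inequality, the probability that $\sum_{t>T}\psi_{1j}(Z_t)\le0$ for some finalist $j\ne1$ is at most
$$\frac{16}{\epsilon(\omega-\lambda)^2(n_2-T)v^2}\to0.\qquad\Box$$

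*Proof of (b).* Let $(\theta,z_*)$ attain (1), and let $U_*,V_*$ be the values of $U,V$ there. We have $0<\theta<1$, by Step 1 if $\lambda>0$ and because $\theta=\omega^2$ if $\lambda=0$. Put
$$\pi=\bar v_n^2/V_*,\qquad m=\lceil\exp(\beta n_2\bar v_n^2)\rceil,\qquad N(q)=1-\pi+\pi q.$$
Let $\alpha=z_*^2/\theta$ if $z_*>0$, and $\alpha=\pi$ otherwise. Then $z:=\sqrt{\theta\alpha}\to z_*$.

The sample space consists of the points $(x,y)\in\{0,1\}^m\times[0,1)$. Under the dominating probability measure $\mu$, the $x_i$ are Bernoulli$(\pi)$, $y$ is uniform, and all are independent. For an index $j$ and a set $A\subset[0,1)$ of length $\alpha$, define the densities
$$f_i=\frac{\omega^{2x_i}}{N(\omega^2)},\qquad p_{j,A}=\frac{1-x_j+x_j\theta\alpha^{-1}1_A(y)}{N(\theta)}.$$
Condition (C1) holds. For $i\ne j$,
$$\int\sqrt{p_{j,A}f_j}\,d\mu=\frac{N(\omega z)}{\sqrt{N(\omega^2)N(\theta)}},\qquad
\int\sqrt{p_{j,A}f_i}\,d\mu=\frac{N(\omega)N(z)}{\sqrt{N(\omega^2)N(\theta)}}.$$
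Expanding in $\pi$, the corresponding squared distances are $\pi(U_*+o(1))$ and $\pi(V_*+o(1))$. So every choice $p_0=p_{j,A}$ gives an admissible sequence with best index $j$ and $v\sim\bar v_n$.

Choose $j$ uniformly, and choose $A$ independently as follows. Cut $[0,1)$ into $n_2^3$ equal cells. In each cell, regarded as a circle, take an independent uniformly placed arc of relative length $\alpha$.

Let $Q_j$ be the law of $n_2$ independent draws from the density $\theta^{x_j}/N(\theta)$. On the event that the $y$-coordinates fall in distinct cells, the joint density of $X^2$, averaged over $A$, equals the density of $Q_j$. This event has $Q_j$-probability at least $1-1/n_2$. Replacing the law of $X^2$ by $Q_j$ therefore changes the success probability by at most $1/n_2$.

Let $\Lambda_j=\log(dQ_j/d\mu^{n_2})$. Under $Q_j$ we have $\Lambda_j=K\log\theta-n_2\log N(\theta)$, where $K$ is binomial with parameters $n_2$ and $\pi\theta/N(\theta)$. Since $n_2\pi\to\infty$, it follows that $\Lambda_j/(n_2\pi)\to\phi(\theta)=C(B,\lambda)V_*$ in probability. Choose $\gamma$ with $\phi(\theta)<\gamma<\beta V_*$. For any rule,
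$$\frac1m\sum_jQ_j(\text{select }j)\le Q_1(\Lambda_1>\gamma n_2\pi)+\frac{e^{\gamma n_2\pi}}m\sum_j\mu^{n_2}(\text{select }j).$$
The last sum is at most $1$, so the right side tends to $0$. For each $n$, some pair $(j,A)$ has success probability no larger than the average. $\Box$

**Remark 2.** The proof also gives a finite-sample bound that needs only (C1). Fix $0<\lambda<\omega$, take $T=n_2$, and draw $J$ from $\bar u$. By (8),
$$E\,d_H^2(p_0,f_J)\le\frac ba\min_id_H^2(p_0,f_i)+\frac{\log m}{a\,n_2}.$$
Since $(b\lambda+C)/a=1$, part (b) shows that no selection rule can lower one of these two constants while keeping the other.

We now turn to the usual forms of cross validation.

**Definition 1.** A rule is *pairwise* if there is an asymmetric relation "$f$ beats $g$", determined by $f$, $g$ and $X^2$, such that the rule selects the estimate that beats all the others. If no estimate does, the rule fails.

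Any rule that selects the strict maximizer of a score $S(f_i,X^2)$ is pairwise. This covers likelihood cross validation, least squares cross validation and every other choice of loss, with or without a penalty on the fitted density.

**Theorem 2.** *Let $1<B<\infty$ and $0\le\lambda<1$, and define admissibility by (C1)–(C3).*

*(a) If $\lambda=0$ and $\beta<1/2$, likelihood cross validation is consistent along every admissible sequence.*

*(b) If $\beta>1/2$, every pairwise rule has success probability at most $1/2+o(1)$ along some admissible sequence with $r=0$.*

*(c) If $\beta>(1-\lambda)^2/2$, the success probability of likelihood cross validation tends to $0$ along some admissible sequence. The same is true of the $\rho$-estimator, which minimizes $\max_j\sum_t\psi_{ji}(Z_t)$ over $i$.*

*In (b) and (c), $v$ can be prescribed as in Theorem 1, and $\max_i\sup|f_i/p_0-1|\to0$.*

*Proof.* (a) Let $1$ be the best index. Writing $s_0^2=(s_0-s_1)^2+2s_0s_1-s_1^2$ gives, uniformly in $j\ne1$,
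$$\int p_0\Big(\frac{s_j}{s_1}-1\Big)\le(\sqrt B-1)r^2+(r^2-v_j^2)+\tfrac12(r+v_j)^2=-\big(\tfrac12-o(1)\big)v_j^2.$$
Apply Markov's inequality to the square root of each likelihood ratio. The error probability is at most $m\exp\{-(\frac12-o(1))n_2v^2\}\to0$.

In the remaining parts, take $m=\lceil\exp(\beta n_2\bar v_n^2)\rceil$. The sample space is a cube with coordinates $\pm1$ and the uniform measure. Let $S_i$ be the sum of the $i$th coordinates of $Z_1,\dots,Z_{n_2}$. For $|\tau|<1$,
$$\prod_t(1+\tau Z_{t,i})=(1-\tau^2)^{n_2/2}\exp(S_i\operatorname{artanh}\tau).\tag{9}$$

(b) Put $\tau=\bar v_n$. For $e\in\{\pm1\}^{m-1}$, let $f_e(x)=\prod_i(1+\tau e_ix_i)$. Choose $e$ uniformly and set $p_0=f_e$. The candidates are $f_e$ and its $m-1$ neighbours, each obtained by changing one sign. Then $r=0$ and $v^2=2-2\sqrt{1-\tau^2}\sim\tau^2$, and the sequence is admissible.

Fix $\eta>0$, and let $G_i$ be the event $|S_i|\operatorname{artanh}\tau\le\eta$. Under the uniform measure, $G_i$ has probability of order $(n_2\tau^2)^{-1/2}$. This follows from the de Moivre–Laplace local limit theorem, since $1/\tau\to\infty$ and $1/\tau=o(\sqrt{n_2})$. By (9), its probability under $f_e$ is at least $\exp\{-(\frac12+o(1))n_2\tau^2\}$. The $G_i$ are independent and $\beta>1/2$, so one of them occurs with probability tending to $1$.

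Condition on data for which $G_i$ occurs, and pair each sign vector with its neighbour in coordinate $i$. By asymmetry, at most one member of each pair beats all its neighbours. By (9), the posterior probabilities of the two members are within a factor $e^{2\eta}$. So the conditional success probability is at most $1/(1+e^{-2\eta})$. As $\eta$ is arbitrary, the average success probability is at most $1/2+o(1)$.

(c) Put $\tau=2\bar v_n$. Take $p_0=1$, $f_1=1+\sqrt\lambda\,\tau x_1$, and $f_i=1+\tau x_i$ for $2\le i\le m$. Then $v^2\sim\tau^2/4$ and $r^2/v^2\to\lambda$. Let $L_i$ be the held-out log-likelihoods. By (9), $L_1=(-\lambda/2+o_P(1))n_2\tau^2$.

Choose $\gamma$ with $(1-\lambda)/2<\gamma<\sqrt{\beta/2}$. The moderate deviation theorem states that $\log P(S_i\ge x\sqrt{n_2})\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt{n_2})$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). The $S_i$ are independent and $\log m\sim\beta n_2\tau^2/4$. Hence, with probability tending to $1$, some $i\ge2$ has $S_i\ge\gamma n_2\tau$. It follows that
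$$\max_iL_i-L_1\ge\Big(\gamma-\frac{1-\lambda}2-o_P(1)\Big)n_2\tau^2,$$
so the likelihood rejects index $1$ with probability tending to $1$.

Finally, $\psi_{ji}=\tanh\{\frac14\log(f_j/f_i)\}$. The criterion of the $\rho$-estimator is therefore $\frac14(\max_jL_j-L_i)+O(n_2\tau^3)$, uniformly in $i$, and it also rejects index $1$. $\Box$

**Corollary 1.** *For $1<B<\infty$,*
$$C(B,0)=\frac{B-1-\log B}{2(\sqrt B-1)^2}\in\Big(\frac12,1\Big).$$
*Thus, for $\lambda=0$ and $1/2<\beta<C(B,0)$, consistent selection is possible, but not by any pairwise rule. For $0\le\lambda<1$,*
$$\lim_{B\downarrow1}C(B,\lambda)=1-\sqrt{1-(1-\lambda)^2}>\frac{(1-\lambda)^2}{2}.$$

*Proof.* For $\lambda=0$ the only feasible point is $(\omega^2,\omega)$. So $C(B,0)=\phi(\omega^2)/(2\delta^2)$, which is the stated expression. It exceeds $1/2$ because $\log B<2(\sqrt B-1)$. It is below $1$ because
$$\phi(\omega^2)=\int_\omega^14x\log(1/x)\,dx<\int_\omega^14(1-x)\,dx=2\delta^2.$$

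For the limit, write $z=1-\delta\xi$ and $q=z^2+\delta^2\zeta$ with $\zeta\ge0$. Then $V=\delta^2(1+\xi^2+\zeta)$, and the constraint becomes
$$(1-\lambda)(1+\xi^2+\zeta)\le2\xi.$$
This defines a compact set that does not depend on $\delta$, and on it $z\ge0$ for small $\delta$. Uniformly on this set, $\phi(q)=2\delta^2\xi^2+O(\delta^3)$. The limit is therefore the minimum of $2\xi^2/(1+\xi^2+\zeta)$.

By the constraint, this ratio is at least $(1-\lambda)\xi\ge(1-\lambda)\xi_0$, where $\xi_0$ is the smaller root of $(1-\lambda)(1+\xi^2)=2\xi$. Equality holds at $(\xi_0,0)$, and $(1-\lambda)\xi_0=1-\sqrt{1-(1-\lambda)^2}$. $\Box$

**Remark 3.** Suppose that $m\to\infty$, $v\to0$ and $r/v\to0$. The critical evaluation size is $2\log m/v^2$ for the likelihood and $\log m/\{C(B,0)v^2\}$ for the best rule. The values of $C(B,0)$ at $B=2,4,100$ are about $0.89$, $0.81$ and $0.58$. If $\max_i\sup|f_i/p_0-1|\to0$, then (C1) holds for every $B>1$, and asymptotically half of the evaluation data can be saved. As $B\to\infty$, $C(B,0)\to1/2$, so no rule improves on the constant $1/2$ uniformly in $B$.

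**Remark 4.** Evaluating (2) at $(\omega^2,\omega)$ gives $C(B,\lambda)\le a\le C(B,0)$. Letting $\lambda\downarrow0$ and then $B\downarrow1$, we find that $k\to2$ and $c\to0$. In this limit the tilting step disappears. The rule then multiplies each weight by $2\sqrt{f_i}/\sum_jw_j\sqrt{f_j}-1$, where likelihood weights would be multiplied by $f_i/\sum_jw_jf_j$.

## 3 Conclusions

We have found the sharp form of the condition on the number of procedures in Lian (2007). When one procedure is asymptotically better than the rest, the held-out likelihood has the best threshold among pairwise rules. Any bound on the ratios of the estimates allows a strictly better one, attained by a rule that treats the estimates jointly.

The thresholds are worst-case and asymptotic, and they concern rules that use only the fitted densities and one evaluation sample. We have not treated $\lambda\ge B^{-1/2}$. A different obstacle appears for large $\lambda$: without a ratio bound, Modak et al. (2025) show that even two densities cannot be ranked reliably when $\lambda>1-1/\sqrt2$. It would also be of interest to know whether the gap between pairwise and joint rules persists when several splittings are combined.
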